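# Tight Dimension-Independent Complexity of Randomized Midpoint Langevin Monte Carlo with Varying Step Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

The randomized midpoint discretization (RMD) of underdamped Langevin dynamics samples a log-concave density $e^{-V}$ at a cost governed by a Hessian bound $\nabla^2V\preceq\mathbf H\preceq\beta\mathbf I$. Zhang, Di, Li and Gu (2026) reach KL divergence $\epsilon^2$ in a number of steps of order $\epsilon^{-3}$, and ask whether this can be improved. We show that, at their friction, the optimal exponent is $7/3$.

We construct non-Gaussian targets on which every schedule of step sizes at most $c/\sqrt\beta$ needs $\tilde\Omega\big(\beta W^2(\operatorname{tr}\mathbf H/\beta)^{1/3}\epsilon^{-7/3}\big)$ steps, where $W$ is the initial Wasserstein distance. This holds even for total variation error $\epsilon$ in the position alone. A constant step size attains the bound up to logarithms, with $\operatorname{tr}\mathbf H/\beta$ replaced by the smaller quantity $\operatorname{tr}(\mathbf H^2)/\beta^2$. Both results extend to strongly convex potentials. The lower bound also shows that the previously stated dependence $(\operatorname{tr}\mathbf H)^{1/4}$ cannot hold for all $\mathbf H$.

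## 1 Introduction

The underdamped Langevin dynamics (ULD)
$$
dX_t=P_t\,dt,\qquad dP_t=-\gamma P_t\,dt-\nabla V(X_t)\,dt+\sqrt{2\gamma}\,dB_t \tag{1}
$$
preserves $\pi(x,p)\propto\exp(-V(x)-|p|^2/2)$. Zhang et al. (2026) study its randomized midpoint discretization when $\alpha\mathbf I\preceq\nabla^2V\preceq\mathbf H\preceq\beta\mathbf I$ and $\gamma=\sqrt{32\beta}$. In their KL guarantees, the effective rank $r=\operatorname{tr}\mathbf H/\beta$ takes the place of the dimension $d$. For $\alpha=0$ their complexity is of order $\epsilon^{-3}$, and they leave its optimality open.

Such a complexity is the product of a mixing time and the inverse of a step size that makes the bias small. There are two ways to try to improve it. One is a sharper bound on the bias. The other is to avoid the product, by mixing with large steps and then removing the bias with a short run of small steps. We determine how much the first approach gives, and prove that the second gives at most logarithmic factors more.

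**Table 1.** Steps of RMD needed for accuracy $\epsilon$ (that is, $\epsilon^2$ in KL), with $\beta=1$ and logarithms omitted. Here $\kappa=\beta/\alpha$ and $\rho=\max\{1,\operatorname{tr}(\mathbf H^2)/\beta^2\}$. The earlier general convex entries are small-$\epsilon$ rates (Remark 4.2). The third row concerns the original variant of Shen and Lee (2019) at bounded $\kappa$.

| Bound | Metric | Step sizes | Strongly convex | General convex | Reference |
|---|---|---|---|---|---|
| Upper | KL | constant | $\kappa d^{1/3}\epsilon^{-2/3}$ | $d^{1/4}W^{5/2}\epsilon^{-3}$ | Altschuler et al. (2025) |
| Upper | KL | constant | $\kappa r^{1/3}\epsilon^{-2/3}$ | $r^{1/4}W^{5/2}\epsilon^{-3}$ | Zhang et al. (2026) |
| Lower | $\sqrt\alpha\,W_2$ | constant | $d^{1/3}\epsilon^{-1/3}$ | – | Chen et al. (2026a) |
| **Lower** | TV, KL | varying | $\kappa r^{1/3}\epsilon^{-1/3}$ | $r^{1/3}W^2\epsilon^{-7/3}$ | Theorem 4.1 |
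| **Upper** | KL | constant | $\kappa\rho^{1/3}\epsilon^{-1/3}$ | $\rho^{1/3}W^2\epsilon^{-7/3}$ | Corollary 5.4 |

We prove three things.

- **A lower bound for varying step sizes.** In our hard targets, one slow coordinate records the discretization error of many fast coordinates. Late small steps cannot erase this record.
- **A matching upper bound.** For every convex $V$, with $\beta=1$, the KL divergence after $N$ steps of size $h$ is $O(W^2/(Nh)+h^6\rho^2\log N)$. The bias contains no condition number and grows only logarithmically with time. The last step needs no modification.
- **The spectral dependence of the bias.** For every $\mathbf H$, the term $h^6\rho^2$ is attained up to logarithms.

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. The symbols $c,C,\lesssim,\gtrsim,\asymp,O(\cdot)$ involve only universal constants, and $h_0$ is a sufficiently small universal constant. The Rényi divergence of order two is $\mathsf D_2$.

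## 2 Related Work

**Randomized midpoints and dimension-free bounds.** RMD is due to Shen and Lee (2019). We use the two-time version of Altschuler et al. (2025), who gave KL guarantees through shifted composition. Trace-dependent rates were obtained by Freund et al. (2022), Liu et al. (2023) and Zhang et al. (2026). For the related Poisson midpoint method, Kandasamy and Nagaraj (2024) and Srinivasan and Nagaraj (2025) use the fact that Gaussian noise hides a centered perturbation to first order. The latter reach $\epsilon^{-1/3}$ in $W_2$ under strong convexity. Our one-step bound rests on the same principle. Anticipating changes of variables were applied to midpoint methods by M. S. Zhang (2025).

**Lower bounds.** Cao et al. (2021) bound the cost of approximating paths of ULD. The closest work on sampling error is Chen et al. (2026a). They observe that on a Gaussian target the random midpoints give all coordinates a common random variance. From this they deduce the bound $d^{1/3}\epsilon^{-1/3}$ for constant steps. They also couple fast coordinates to a weakly confined one, to obtain a factor $\kappa$ for the constant-step overdamped Heun method. Our example uses both mechanisms. The new difficulty is that a schedule may mix very different step sizes, so there is neither a stationary law nor a single small parameter in which to expand.

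**Errors that do not accumulate.** Convexity prevents the accumulation of certain gradient errors in optimization (Devolder et al., 2014) and in overdamped Langevin sampling (Durmus et al., 2019). We bring this idea into the shifted coupling of Altschuler et al. (2025).

**Other samplers.** Our lower bounds concern RMD. Other algorithms have better dependence on dimension or accuracy in various regimes (Chen et al., 2026a,b; OpenAI, 2026).

## 3 Preliminaries

### 3.1 The randomized midpoint discretization

Put $a_t=(1-e^{-\gamma t})/\gamma$ and $b_t=\int_0^ta_s\,ds$. From $z=(x,p)$, define the predictor $\hat Z_t=(\hat X_t,\hat P_t)$ and its gradient increment by
$$
\hat X_t=x+a_tp-b_t\nabla V(x)+\sqrt{2\gamma}\int_0^ta_{t-s}\,dB_s,\qquad \hat P_t=\frac{d\hat X_t}{dt},\qquad G_t=\nabla V(\hat X_t)-\nabla V(x).
$$
An RMD step of size $h$ draws independent $u,v\in[0,1]$ with densities $ha_{(1-u)h}/b_h$ and $he^{-\gamma(1-v)h}/a_h$, and returns
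$$
\hat Z_h-(b_hG_{uh},\,a_hG_{vh}). \tag{2}
$$
These densities give
$$
\mathbb E_{u,v}(b_hG_{uh},a_hG_{vh})=\int_0^h\big(a_{h-t}G_t,\ e^{-\gamma(h-t)}G_t\big)\,dt. \tag{3}
$$
Let $\mathcal K_h$ be the kernel of (2) and $\mathcal P_h$ the time-$h$ kernel of (1). Setting $u=v=0$ in (2) gives the standard underdamped Langevin Monte Carlo (ULMC) step.

A *schedule* is a deterministic sequence $h_0',\dots,h_{N-1}'\in(0,h_0/\sqrt\beta\,]$ of RMD step sizes. We allow its last step to be replaced by ULMC, as in Zhang et al. (2026).

### 3.2 Assumptions

**Assumption 3.1.** $V\in C^2$, $e^{-V}$ is integrable, and $\alpha\mathbf I\preceq\nabla^2V\preceq\mathbf H\preceq\beta\mathbf I$ with $\alpha\ge0$. The friction is $\gamma=\sqrt{32\beta}$.

For an initial law $\mu$, let $W=W_2(\mu,\pi)$ in the norm $(|x|^2+|p|^2/\beta)^{1/2}$. The strongly convex and general convex settings are covered together by the time scale
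$$
\Lambda=\min\{\kappa,\ \beta W^2/\epsilon^2\},\qquad \kappa=\beta/\alpha\in[1,\infty].
$$
Multiplying position and time by $\sqrt\beta$ leaves $r,\rho,\Lambda$ unchanged. **From now on $\beta=1$.** Note that $\|\nabla^2V\|_F^2\le\operatorname{tr}(\mathbf H\nabla^2V)\le\operatorname{tr}(\mathbf H^2)\le\rho$.

### 3.3 Standard tools

Write $|(x,p)|_h^2=|x|^2/h^3+|p|^2/h$. We use the following facts.

- **(F1)** The Donsker–Varadhan inequality is $\mathbb E_\mu f\le\mathrm{KL}(\mu\|\nu)+\log\mathbb E_\nu e^f$. It implies $\mathrm{KL}(\mu\|\nu')\le2\mathrm{KL}(\mu\|\nu)+\mathsf D_2(\nu\|\nu')$.
- **(F2)** If $Y$ is standard Gaussian, $\|\nabla F\|_F\le\delta$ everywhere and $|\mathbb EF(Y)|\le\delta$, then $\mathbb E\exp(c|F(Y)|^2/\delta^2)\le2$. This follows from the Gaussian Poincaré and concentration inequalities.
- **(F3)** For coupled $Z,Z'$ with laws $\nu,\nu'$,
$$\mathrm{KL}(\nu\mathcal K_h\|\pi)\le\mathrm{KL}(\nu'\|\pi)+\mathbb E\,\mathrm{KL}(\delta_Z\mathcal K_h\|\delta_{Z'}\mathcal P_h).$$
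Also $\mathsf D_2(\delta_z\mathcal P_h\|\delta_{z'}\mathcal P_h)\lesssim|z-z'|_h^2$ for $h\le h_0$ (Altschuler et al., 2025, Theorems 2.4 and 3.2).
- **(F4)** For adapted $f$, the law of $B+\int f\,dt$ has relative entropy at most $\frac12\mathbb E\int|f|^2dt$ with respect to Wiener measure (Lehec, 2013).
- **(F5)** If $\nu$ is the image of Wiener measure under a map that is $L$-Lipschitz along Cameron–Martin directions, then $W_2^2(\cdot,\nu)\le2L^2\mathrm{KL}(\cdot\|\nu)$ (Feyel and Üstünel, 2004).

## 4 Lower Bounds for RMD

For $x\in\mathbb R^m$ define
$$
\varphi(x)=\Big(\frac{x\cdot x}{m}\,e^{1-x\cdot x/m}\Big)^m,\qquad J(w)=\mathbb E_{x\sim\mathcal N(0,w\mathbf I_m)}\varphi(x),\qquad \psi(x)=\varphi(x/\sqrt2)-J(1).
$$
The function $\varphi$ is a bump around the sphere of radius $\sqrt m$, and $J$ has its maximum exactly at $w=1$. Our hard potentials on $\mathbb R^m\times\mathbb R\times\mathbb R$ are
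$$
V_\theta(x,y,y')=\frac{|x|^2}4+\frac{y^2+y'^2}{2\sigma^2}+\theta\sin(y/\sigma)\,\psi(x). \tag{4}
$$
Let $\pi_\theta$ be the corresponding law on phase space. Let $\mu_\theta$ be its translate by $W$ in the coordinate $y'$, so that $W_2(\mu_\theta,\pi_\theta)=W$.

**Theorem 4.1.** There are universal constants $c,c_1,\theta_0,C>0$ with the following property. Let $r\ge2$, $W>0$, $\kappa\in[1,\infty]$ and $0<\epsilon\le c$ satisfy $\Lambda\ge C$. Take $m=\lfloor r\rfloor-1$ and $\sigma^2=c_1\Lambda$.

For $|\theta|\le\theta_0$, the potential $V_\theta$ satisfies Assumption 3.1 with $\alpha=1/\kappa$ and $\mathbf H=\operatorname{diag}(\mathbf I_m,2\sigma^{-2},2\sigma^{-2})$, and $\operatorname{tr}\mathbf H\le r$. For every schedule of length
$$
N\le\frac{c\,\Lambda\,(r/\epsilon)^{1/3}}{\sqrt{\log(1/\epsilon)}},
$$
there is $\theta\in[-\theta_0,\theta_0]$ for which the final position, started from $\mu_\theta$, has total variation distance greater than $\epsilon$ from its target.

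By Pinsker's inequality, the KL divergence then exceeds $\epsilon^2$. Taking $\kappa=\infty$ gives $\tilde\Omega(W^2r^{1/3}\epsilon^{-7/3})$ in the general convex setting. Taking $W^2\ge\kappa\epsilon^2$ gives $\tilde\Omega(\kappa r^{1/3}\epsilon^{-1/3})$ in the strongly convex setting.

**Remark 4.2.** The general convex guarantee for RMD in Zhang et al. (2026, Theorem 5.4) asserts that $\tilde\Theta(r^{1/4}W^{5/2}\epsilon^{-3})$ steps suffice whenever $\epsilon\le\min\{W,r^{3/4}W^{-1/2}\}$. Fixing $W=1$ and a small $\epsilon$, and letting $r\to\infty$, contradicts Theorem 4.1. Their proof uses the additional condition $\log N\le Nh^2$, which is absent from the statement and fails in this regime. Where that condition holds, Corollary 5.4 below improves their bound by a factor of at least $\epsilon^{-1/3}$, up to logarithms.

For constant steps we can also bound the bias from below for each individual $\mathbf H$.

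**Proposition 4.3.** Let $\mathbf H\succ0$ have largest eigenvalue $1$. There is a quadratic $V$ with $\lambda_{\min}(\mathbf H)\mathbf I\preceq\nabla^2V\preceq\mathbf H$ such that, for all $h\le h_0$ and $Nh\ge1$,
$$
\mathrm{TV}(\pi\mathcal K_h^N,\pi)\gtrsim\min\Big\{1,\frac{h^3\operatorname{tr}(\mathbf H^2)}{\log(e\operatorname{tr}\mathbf H)}\Big\}.
$$

## 5 Matching Upper Bounds for RMD

In this section the step size is constant and $h^3\rho\le c$. Define
$$
s(z)=h^3\rho+h\sup_{t\le h}\mathbb E|G_t|^2,\qquad \eta(z)=\min\{s(z),s(z)^2\}.
$$
A direct change of measure bounds the one-step KL error by $s$. Averaging over the midpoints squares this bound.

**Lemma 5.1 (One-step error).** $\mathrm{KL}(\delta_z\mathcal K_h\|\delta_z\mathcal P_h)\lesssim\eta(z)$.

Convexity then discounts an error made $j$ steps ago by a factor $1/j$.

**Lemma 5.2 (Accumulation of errors).** For every $n\ge1$,
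$$
\mathrm{KL}(\mu\mathcal K_h^n\|\pi)\lesssim\frac{W^2}{nh}+\frac{W^2}{(nh)^3}+\sum_{k=0}^{n-1}\frac{\mathbb E_{\mu\mathcal K_h^k}\,\eta}{n-k}.
$$

**Theorem 5.3.** Under Assumption 3.1, if $Nh\ge1$ and $h^3(\rho+\log(eN))\le c$, then
$$
\mathrm{KL}(\mu\mathcal K_h^N\|\pi)\lesssim\frac{W^2}{Nh}+h^6\rho^2\log(eN).
$$

**Corollary 5.4.** Let $\epsilon\le1$, $\Lambda\ge1$ and $L=\log(e\Lambda\rho/\epsilon)$. With $h^3=c\epsilon/(\rho L)$, we have $\mathrm{KL}(\mu\mathcal K_h^N\|\pi)\le\epsilon^2$ after
$$
N=O\Big(\Lambda\,(\rho L/\epsilon)^{1/3}\log\Big(e+\frac{W^2}{\Lambda\epsilon^2}\Big)\Big)
$$
steps.

For $r\ge1$ we have $\rho\le r$. Hence the optimal worst-case complexity over schedules is $\tilde\Theta(\Lambda(r/\epsilon)^{1/3})$ throughout the range of Theorem 4.1.

**Remark 5.5.** The upper bounds use $\mathbf H$ only through $0\preceq\nabla^2V\preceq\mathbf I$ and $\sup_x\|\nabla^2V(x)\|_F^2\le\rho$. For eigenvalues $\lambda_i\asymp i^{-a}$, the parameter $\rho$ stays bounded as $d\to\infty$ when $a>1/2$. A bounded trace requires $a>1$.

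## 6 Overview of Proof

**Lower bound.** The coordinate $y'$ forces the schedule to run for time at least $\sigma^2$. At $\theta=0$, and given the midpoints, the block $x$ is Gaussian with a slightly wrong variance. Because $J$ is maximal at the correct variance, an error of either sign makes $\mathbb E\psi(x)$ negative. To first order in $\theta$, every step therefore pushes $y$ in the same direction, and $y$ remembers these pushes for time $\sigma^2$. We show that the bias of $y/\sigma$ has derivative $\gtrsim\min\{1,m(\sigma^2/N)^3\}$ at $\theta=0$.

For $\theta\neq0$, the coordinate $y$ acts back on $x$, and a Taylor estimate of this effect would lose a power of $\epsilon$. We instead show that the bias, up to a normalizing factor, is bounded and holomorphic in $\theta$ on a disc of universal radius. Bernstein's inequality then turns a large derivative into a large value at some real $\theta$, at logarithmic cost. Appendices A and B give the details.

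**Upper bound.** For Lemma 5.1, we expand the densities of both kernels around the Gaussian ULMC kernel. Their first-order terms agree by (3). For Lemma 5.2, the mean of an RMD step follows ULD with the gradient evaluated at a slightly displaced point. Co-coercivity charges only the square of this displacement. Finally, the following lemma controls the errors along the chain.

**Lemma 6.1 (Change of measure).** For every law $\nu$, $\ \mathbb E_\nu\eta\lesssim h^6\rho^2+h^3\,\mathrm{KL}(\nu\|\pi)$.

As in Altschuler et al. (2025) and Zhang et al. (2026), this gives a recursion that closes for small $h$. Appendices C and D give the details.

## 7 Conclusion

In the general convex setting, the accuracy exponent of RMD is $7/3$, and its worst-case exponent in $\operatorname{tr}\mathbf H$ is $1/3$. Varying the step size changes neither. These conclusions hold up to logarithms, for the friction $\sqrt{32\beta}$ and deterministic steps of size at most $h_0/\sqrt\beta$. They do not cover lower friction, longer steps or state-dependent steps.

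## A Analysis of Gaussian Targets

### A.1 The radial test function

**Lemma A.1.** Uniformly in $m\ge1$:

(a) $0\le\varphi\le1$ on $\mathbb R^m$, and $|\varphi(x+ix')|\le e^{2|x'|^2}$ for $x,x'\in\mathbb R^m$.

(b) $J(1)-J(1+D)\asymp\min\{1,mD^2\}$ for $|D|\le1/2$.

*Proof.* Let $q=(x+ix')\cdot(x+ix')/m$ and $q_+=(|x|^2+|x'|^2)/m$. Then $|q|\le q_+$ and $\operatorname{Re}q=q_+-2|x'|^2/m$. Since $q_+e^{1-q_+}\le1$, this proves (a).

Integration against the $\chi_m^2$ density gives
$$
J(w)/J(1)=\big[w\,(3/(1+2w))^{3/2}\big]^m.
$$
The logarithm of the bracket has derivative $(1-w)/(w(1+2w))$, so it is $\asymp-(w-1)^2$ on $[1/2,3/2]$. Finally, $J(1)\asymp1$. Indeed, $\varphi\gtrsim1$ on $\{\,||x|^2-m|\le\sqrt m/2\,\}$, and the standard Gaussian measure of this set is positive for each $m$ and has a positive limit. ∎

### A.2 The scalar chain

Run a schedule on $V(x)=\lambda x^2/2$, where $0<\lambda\le1$, starting from $\mathcal N(0,\Sigma_*)$ with $\Sigma_*=\operatorname{diag}(1/\lambda,1)$. Put $t_k=\sum_{j<k}h_j'$ and $T=t_N$, and let $\omega=(u_k,v_k)_{k<N}$. When discussing step $k$, we write $h,u,v$ for $h_k',u_k,v_k$.

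Given $\omega$, we have $z_{k+1}=M_kz_k+\zeta_k$ with independent centered Gaussians $\zeta_k$, where
$$
M_k=\begin{pmatrix}1-\lambda b_h(1-\lambda b_{uh})&a_h-\lambda b_ha_{uh}\\-\lambda a_h(1-\lambda b_{vh})&e^{-\gamma h}-\lambda a_ha_{vh}\end{pmatrix}. \tag{5}
$$
Let $A=\begin{pmatrix}0&1\\-\lambda&-\gamma\end{pmatrix}$ and $|(x,p)|_*^2=|x|^2+|x+2p/\gamma|^2$.

**Lemma A.2 (Stability).** For every $\omega$,
$$
M_k=e^{hA}+O(\lambda h^2),\qquad\|M_k\|_*\le1-c\lambda h,\qquad\operatorname{Cov}(z_k\mid\omega)=\Sigma_*+O(h_0).
$$

*Proof.* From the same point and with the same noise, the RMD step minus the exact step equals
$$
-\lambda\int_0^h\big(a_{h-t}(\hat X_{uh}-X_t),\ e^{-\gamma(h-t)}(\hat X_{vh}-X_t)\big)dt.
$$
Each difference in the integrand is $O(\lambda h^2)x+O(h)p$ plus noise of $L^2$ size $O(h^{3/2})$. Thus the two columns of $M_k-e^{hA}$ are $O(\lambda^2h^3)$ and $O(\lambda h^2)$. The two noise covariances differ by $O(\lambda h^3)$.

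Along $\dot z=Az$,
$$
\frac d{dt}|z|_*^2=-\frac4\gamma\Big(\lambda x^2+p^2+\frac{2\lambda}{\gamma}xp\Big)\le-c\lambda|z|_*^2,
$$
which proves the contraction. The exact step preserves $\Sigma_*$. By the estimates above, $E_k=\operatorname{Cov}(z_k\mid\omega)-\Sigma_*$ therefore satisfies $E_{k+1}=M_kE_kM_k^\top+O(\lambda h^2)$. Induction gives $E_k=O(h_0)$. ∎

Let $R^k=(R_1^k,R_2^k)$ be the first row of $M_{N-1}\cdots M_k$, with $R^N=(1,0)$.

**Lemma A.3 (Positive response).** For every $\omega$, we have $0\le R_2^k\le R_1^k$. If $T-t_k\le1/\lambda$, then $R_1^k\ge e^{-4}$. If in addition $T-t_k\ge1$, then $R_2^k\gtrsim1$.

*Proof.* Since $5<\gamma<6$, the entries of (5) satisfy
$$
M_{11}\ge1-\lambda h,\qquad -\lambda h\le M_{21}\le0,\qquad h/2\le M_{12}\le h,\qquad 1-6h\le M_{22}\le1-5h.
$$
If $0\le R_2^{k+1}\le R_1^{k+1}$, it follows that
$$
R_1^k\ge(1-2\lambda h)R_1^{k+1},\qquad 0\le R_2^k\le(1-4h)R_1^{k+1}.
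$$
Backward induction proves the first two claims. For the third, iterate $R_2^k\ge e^{-4}h/2+(1-6h)R_2^{k+1}$. This gives $R_2^k\ge e^{-4}(1-e^{-6})/12$. ∎

For the predictor in step $k$, set $D_k(t)=\lambda\operatorname{Var}(\hat X_t\mid\omega)-1$ for $0\le t\le h$. This depends only on the midpoints before step $k$. By Lemma A.2, $D_k(t)=O(h_0)$.

**Lemma A.4 (The variance fluctuates).** Let $m\ge1$.

(a) Suppose $\lambda=1/2$ and $t_k\ge3$. Let $n_k$ be the number of steps contained in $[t_k-3,t_k-1]$. For every $t\in[0,h_k']$,
$$\mathbb E\min\{1,mD_k(t)^2\}\gtrsim\min\{1,m/n_k^3\}.$$

(b) Suppose all steps are RMD steps of size $h$, and $Nh\ge1$. Then
$$\mathbb E\min\{1,m(\operatorname{Var}(p_N\mid\omega)-1)^2\}\gtrsim\min\{1,m\lambda^2h^3\}.$$

*Proof.* In (a), let $U=\hat X_t/\sqrt2$, and let $\mathcal J$ index the $n_k$ steps in the statement. In (b), let $U=p_N$, and let $\mathcal J$ index the steps contained in $[T-1/20,T]$. Put $D=\operatorname{Var}(U\mid\omega)-1$.

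Fix $j\in\mathcal J$. Then $U=\mathbf c\cdot z_{j+1}$ plus independent later noise, and neither $\mathbf c$ nor that noise depends on $v_j$. By Lemma A.2, $\mathbf c$ is within $O(h_0)$ of

- the first row of $e^{\ell A}/\sqrt2$ for some $\ell\in[1,3]$, in case (a);
- the second row of $e^{\ell A}$ for some $\ell\le1/20$, in case (b).

In both cases $|\mathbf c|\lesssim1$ and $\mathbf c_2\asymp1$. In (a) this holds because $A$ has distinct real eigenvalues, so that $(e^{\ell A})_{12}>0$.

Write $h=h_j'$, and let $\hat p$ be the predictor momentum at time $v_jh$ in step $j$. By (2),
$$\partial_{v_j}z_{j+1}=(0,-\lambda a_hh\,\hat p).$$
Both $z_{j+1}-z_j$ and $\hat p-p_j$ have conditional $L^2$ size $O(\sqrt{h_0})$. Moreover,
$$
\mathbb E[x_j\hat p\mid\omega]=e^{-\gamma v_jh}\,\mathbb E[x_jp_j\mid\omega]-\lambda a_{v_jh}\,\mathbb E[x_j^2\mid\omega]=O(h_0).
$$
Hence $\mathbb E[z_{j+1}\hat p\mid\omega]=(0,1)+O(\sqrt{h_0})$. For every $\omega$ we obtain
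$$
-\partial_{v_j}D=2\lambda a_hh\,\mathbf c_2\big(\mathbf c_2+O(\sqrt{h_0})\big)\asymp\lambda(h_j')^2.
$$

Now condition on all midpoints except $(v_j)_{j\in\mathcal J}$, and put $\nu=\lambda^2\sum_{j\in\mathcal J}(h'_j)^4$. The $v_j$ are independent with variances $\asymp1$, so
$$
\operatorname{Var}D\ge\sum_{j\in\mathcal J}\operatorname{Var}\big(\mathbb E[D\mid v_j]\big)\gtrsim\nu.
$$
The bounded differences inequality gives $\mathbb E(D-\mathbb ED)^4\lesssim\nu^2$. Thus $\mathbb ED^4\lesssim(\mathbb ED^2)^2$, and the Paley–Zygmund inequality gives $\mathbb P(D^2\ge c\nu)\ge c$.

In (a), the steps in $\mathcal J$ have total length at least $1$, so $\nu\gtrsim n_k^{-3}$ by Hölder's inequality. In (b), $\nu\asymp\lambda^2h^3$. ∎

**Lemma A.5.** For every $k$, $m$ and choice of earlier midpoints,
$$\mathbb E_u\min\{1,mD_k(uh)^2\}\gtrsim\min\{1,mD_k(0)^2\}.$$

*Proof.* The function $D=D_k$ is a linear combination of $t^ie^{-j\gamma t}$ with $0\le i,j\le2$. It therefore solves a fixed linear differential equation of order nine.

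Put $\bar D=\max_{i\le8}h^i|D^{(i)}(0)|\ge|D(0)|$. The equation gives $|D^{(9)}|\lesssim h^{-8}\bar D$ on $[0,h]$. So $u\mapsto D(uh)$ is within $O(h\bar D)$ of a polynomial of degree at most eight whose largest coefficient has size $\gtrsim\bar D$. By the Remez inequality, $|D(uh)|\gtrsim\bar D$ on a subset of $[0,1]$ of Lebesgue measure at least $1/2$. This subset has probability $\gtrsim1$, because the density of $u$ is $\asymp1-u$. ∎

### A.3 Proof of Proposition 4.3

Let $1=\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\mathbf H$. Choose $m$ to maximize $m\lambda_m^2$, and call the maximum $\rho_*\ge1$. Use $\lambda_j^2\le\rho_*/j$ for $j\le\lceil r^2\rceil$ and $\lambda_j\le r/j$ for larger $j$. This gives $\operatorname{tr}(\mathbf H^2)\lesssim\rho_*\log(er)$.

Obtain $\nabla^2V$ from $\mathbf H$ by lowering its top $m$ eigenvalues to $\lambda_m$. Given $\omega$, the corresponding $m$ final momenta are independent centered Gaussians with a common variance. Test them against $\varphi$. Lemmas A.1 and A.4(b) give $\mathrm{TV}\gtrsim\min\{1,\rho_*h^3\}$. ∎

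## B Proof of Theorem 4.1

**Step 1: the potentials are admissible.** Put $\Phi(x,w)=\sin(w)\psi(x)$. By Lemma A.1, this entire function is bounded by a universal constant on $\{|\operatorname{Im}(x,w)|\le3\}$. Cauchy's estimates along complex lines give
$$
|\nabla\Phi|+\|\nabla^2\Phi\|_{\rm op}\lesssim1\quad\text{on }\{|\operatorname{Im}(x,w)|\le1\}. \tag{6}
$$
In the coordinates $(x,y/\sigma,y'/\sigma)$, the Hessian of $V_\theta$ is thus $\operatorname{diag}(\mathbf I_m/2,1,1)+O(|\theta|)$. For small $\theta_0$ we get
$$\tfrac12\nabla^2V_0\preceq\nabla^2V_\theta\preceq2\nabla^2V_0=\mathbf H.$$
The first assertion of the theorem follows once $c_1\le1/2$ and $\sigma^2\ge10$.

From now on, suppose that a schedule has position error at most $\epsilon$ in total variation for every $\theta\in[-\theta_0,\theta_0]$. We bound $N$ from below.

**Step 2: the total time satisfies $T\ge\sigma^2$.** Suppose not, and apply Lemmas A.2 and A.3 with $\lambda=\sigma^{-2}$. Given $\omega$, the coordinate $y_N'$ is Gaussian with mean at least $e^{-4}W$ and variance at most $2\sigma^2$. Hence
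$$
\mathbb P(y'_N>0)-\tfrac12\gtrsim\min\{1,W/\sigma\}\ge\min\{1,\epsilon/\sqrt{c_1}\}.
$$
For small enough $c_1$ and $\epsilon$, the left side exceeds $\epsilon$, a contradiction. We now discard $y'$. The remaining coordinates start from their target law.

**Step 3: a holomorphic extension of the bias.** Draw $z_0\sim\pi_0$, and fix all the noise and midpoints. Run the recursion for $V_\theta$ with complex $\theta$. Each iterate is an entire function of $\theta$.

Divide $y$ and its momentum by $\sigma$. In each of the two blocks, the gradient term is then $\lambda$ times the position plus $O(\lambda|\theta|)$, where $\lambda=1/2$ or $\lambda=\sigma^{-2}$. This holds as long as the evaluation point lies in the region of (6).

Let $\Delta_k$ be the difference, in one block, between the iterates at $\theta$ and at $0$. While the evaluation points stay in that region, the predictors differ by $O(|\Delta_k|+|\theta|)$, and
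$$
|\Delta_{k+1}|_*\le(1-c\lambda h_k')|\Delta_k|_*+C\lambda h'_k|\theta|.
$$
The chain at $\theta=0$ is real. So for small $\theta_0$ and $|\theta|\le\theta_0$, induction shows that $|\Delta_k|\lesssim|\theta|$ and that the evaluation points never leave the region. In particular,
$$
|y_N^\theta-y_N^0|\lesssim\sigma|\theta|\qquad(\theta\in\mathbb C,\ |\theta|\le\theta_0). \tag{7}
$$

Define
$$
S(\theta)=\mathbb E\big[e^{-\theta\Phi(x_0,y_0/\sigma)}\,(y_N^\theta-y_0)/\sigma\big].
$$
By (7) and Lemma A.2, $S$ is holomorphic on $|\theta|<\theta_0$ and bounded there by a universal constant.

For real $\theta$, the exponential weight equals $d\pi_\theta/d\pi_0$ times a normalizing constant $\asymp1$. Up to that constant, $S(\theta)$ is the difference between the means of $y/\sigma$ under the output law and under the target. Both laws of $y/\sigma$ have sub-Gaussian tails with universal constants, again by (7) and Lemma A.2. Truncating at $C\sqrt{\log(1/\epsilon)}$ gives
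$$
|S(\theta)|\lesssim\epsilon\sqrt{\log(1/\epsilon)}\qquad(-\theta_0\le\theta\le\theta_0).
$$

The Taylor polynomial of $S$ of degree $n$ is within $C2^{-n}$ of $S$ on $[-\theta_0/2,\theta_0/2]$. Bernstein's inequality states that $|q'(0)|\le(n/a)\sup_{[-a,a]}|q|$ for polynomials $q$ of degree at most $n$. With $n=\lceil\log_2(1/\epsilon)\rceil$ we obtain
$$
|S'(0)|\lesssim\epsilon\log^{3/2}(1/\epsilon). \tag{8}
$$

**Step 4: every step contributes with the same sign.** At $\theta=0$, the centered variable $\psi(x_0)$ is independent of $(y_0,y_N^0)$. Differentiating the weight therefore contributes nothing, and
$$S'(0)=\sigma^{-1}\,\mathbb E\,\partial_\theta y_N^\theta\big|_{\theta=0}.$$

Along the predictor of step $k$ at $\theta=0$, the derivative of the extra force on $y$ is
$$f_k(t)=-\sigma^{-1}\cos(\hat y_t/\sigma)\,\psi(\hat x_t).$$
Differentiate (2), with $R^k$ taken for $\lambda=\sigma^{-2}$. This gives
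$$
\partial_\theta y_N^\theta\big|_0=\sum_k\Big\{R_1^{k+1}b_h\big[f_k(uh)-\sigma^{-2}b_{uh}f_k(0)\big]+R_2^{k+1}a_h\big[f_k(vh)-\sigma^{-2}b_{vh}f_k(0)\big]\Big\}. \tag{9}
$$

Let $q_k(t)=\min\{1,mD_k(t)^2\}$, with $D_k$ taken for $\lambda=1/2$. Given $\omega$, the variables $\hat x_t$ and $\hat y_t$ are independent centered Gaussians, and $\operatorname{Var}(\hat y_t\mid\omega)\le2\sigma^2$. By Lemma A.1,
$$
\mathbb E[f_k(t)\mid\omega]=\sigma^{-1}e^{-\operatorname{Var}(\hat y_t\mid\omega)/(2\sigma^2)}\big(J(1)-J(1+D_k(t))\big)\asymp q_k(t)/\sigma.
$$
Neither $R^{k+1}$ nor the function $q_k$ depends on $(u_k,v_k)$. Average over this pair and use $0\le R_2^{k+1}\le R_1^{k+1}$. The $k$th term of (9) then contributes at least
$$
\sigma^{-1}\Big\{cR_1^{k+1}h^2\,\mathbb E_uq_k(uh)-CR_1^{k+1}h^3q_k(0)+cR_2^{k+1}h\,\mathbb E_vq_k(vh)\Big\}.
$$
By Lemma A.5, the first term dominates the second when $h\le h_0$. A final ULMC step also contributes nonnegatively, since $b_0=0$.

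We may therefore keep only the steps in $\mathcal A=\{k:t_k\ge3,\ 1\le T-t_{k+1}\le\sigma^2\}$. Lemmas A.3 and A.4(a) give
$$
S'(0)\gtrsim\sigma^{-2}\sum_{k\in\mathcal A}h'_k\min\{1,m/n_k^3\}.
$$

**Step 5: counting steps.** Since $T\ge\sigma^2\ge10$, the steps in $\mathcal A$ have total length at least $\sigma^2-5\ge\sigma^2/2$. A given step is counted in $n_k$ only when $t_k$ lies in an interval of length at most $2$. Hence $\sum_{k\in\mathcal A}h_k'n_k\le3N$.

It follows that the steps of $\mathcal A$ with $n_k\le12N/\sigma^2$ have total length at least $\sigma^2/4$. Together with (8), this gives
$$
\min\{1,m(\sigma^2/N)^3\}\lesssim S'(0)\lesssim\epsilon\log^{3/2}(1/\epsilon).
$$
For small $\epsilon$, this forces $N\gtrsim\sigma^2(m/\epsilon)^{1/3}/\sqrt{\log(1/\epsilon)}$. Since $m\ge r/3$ and $\sigma^2=c_1\Lambda$, the theorem follows. ∎

## C Analysis of the One-Step Error

### C.1 Two density expansions

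**Lemma C.1.** Let $M$ be the terminal value of a continuous martingale started at $0$, with quadratic variation $[M]$. Put $\mathcal E=e^{M-[M]/2}$. If $\mathbb Ee^{c[M]/\delta^2}\lesssim1$ and $\delta$ is sufficiently small, then
$$\|M\|_4\lesssim\delta,\qquad\|\mathcal E-1-M\|_4\lesssim\delta^2,\qquad\|1/\mathcal E\|_2\lesssim1.$$

*Proof.* Cauchy–Schwarz gives $\mathbb Ee^{tM}\le(\mathbb Ee^{2t^2[M]})^{1/2}$. Hence $\mathbb Ee^{c'|M|/\delta}\lesssim1$. Now use $|e^x-1-x|\le x^2e^{|x|}$ and Hölder's inequality. ∎

The lemma also applies to $\sum_j\langle F_j,Y_j\rangle$, where the $Y_j$ are independent standard Gaussian blocks and $F_j$ depends only on earlier blocks. To see this, realize the blocks as Brownian increments. We call such an $F$ *triangular*.

**Lemma C.2.** Let $Y$ be standard Gaussian in $\mathbb R^n$, and let $F\in C^1(\mathbb R^n;\mathbb R^n)$ satisfy $\|\nabla F\|_F\le1/2$. Let $g$ be the density of $Y+F(Y)$ relative to the law of $Y$. Put $\nabla^*F(y)=\langle y,F(y)\rangle-\operatorname{div}F(y)$.

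(a) $\mathbb E[g(Y)\log g(Y)]\le\mathbb E|F|^2+\mathbb E\|\nabla F\|_F^2$.

(b) If $\|\nabla F\|_F\le\delta$ and $|\mathbb EF|\le\delta$ with $\delta\le c$, then $\|g-1-\nabla^*F\|_4\lesssim\delta$.

(c) If moreover $F$ is triangular, then $\|g-1-\nabla^*F\|_4\lesssim\delta^2$.

*Proof.* When $|t|\sup\|\nabla F\|_F\le1/2$, the map $y\mapsto y+tF(y)$ is a diffeomorphism. Hence
$$
\mathsf L_t(y)=\det(\mathbf I+t\nabla F)\exp\big(-t\langle y,F\rangle-t^2|F|^2/2\big)
$$
has mean one, and $g(y+F(y))=1/\mathsf L_1(y)$. The power series of $\log\det$ gives
$$
|\log\mathsf L_t+t\nabla^*F|\le t^2\big(\|\nabla F\|_F^2+|F|^2\big). \tag{10}
$$
The entropy in (a) equals $-\mathbb E\log\mathsf L_1$. Since $\mathbb E\nabla^*F=0$, part (a) follows.

For (b), take $t=\pm c/\delta$. By (10), Cauchy–Schwarz and (F2),
$$
\mathbb Ee^{-t\nabla^*F/2}\le(\mathbb E\mathsf L_t)^{1/2}\big(\mathbb Ee^{t^2(\delta^2+|F|^2)}\big)^{1/2}\lesssim1.
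$$
Thus $\|\nabla^*F\|_4\lesssim\delta$. Using (10) again, $\mathbb Ee^{c'|\log\mathsf L_1|/\delta}\lesssim1$. Therefore $\|g-1\|_4^4=\mathbb E[|\mathsf L_1^{-1}-1|^4\,\mathsf L_1]\lesssim\delta^4$.

For (c), write the inverse of $y\mapsto y+F(y)$ as $y\mapsto y-\tilde F(y)$. Then $\tilde F$ is triangular, and $|\tilde F-F|\le\delta|\tilde F|\le2\delta|F|$. The determinant is one and the divergence is zero, so
$$
g(y)=\exp\big(\langle y,\tilde F\rangle-|\tilde F|^2/2\big),\qquad\nabla^*F=\langle y,F\rangle.
$$
By (F2) and Lemma C.1, $\|g-1-\langle Y,\tilde F\rangle\|_4\lesssim\delta^2$. The same lemma, with $\delta^2$ in place of $\delta$, gives $\|\langle Y,\tilde F-F\rangle\|_4\lesssim\delta^2$. ∎

### C.2 Proof of Lemma 5.1

Fix $z$ and write $s=s(z)\ge h^3$. Let $\Gamma$ be the Gaussian law of $\hat Z_h$. Let $f_P$ and $f_K$ be the densities of $\delta_z\mathcal P_h$ and $\delta_z\mathcal K_h$ relative to $\Gamma$.

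Split $G_t=\bar G_t+\tilde G_t$, where $\bar G_t=\mathbb EG_t$. Then $h|\bar G_t|^2\le s$. As a function of standard Gaussian variables, $G_t$ has a Jacobian of Frobenius norm $O(h^{3/2}\sqrt\rho)$. By (F2) and Jensen's inequality,
$$
\mathbb E\exp\Big(\frac c{h^4\rho}\int_0^h|\tilde G_t|^2dt\Big)\le2,\qquad h^4\rho\le hs. \tag{11}
$$

**The exact kernel.** Let $M=-(2\gamma)^{-1/2}\int_0^h\langle G_t,dB_t\rangle$, so that $[M]\le s+\int_0^h|\tilde G_t|^2dt$. Novikov's condition holds by (11). Girsanov's theorem gives $f_P(\hat Z_h)=\mathbb E[\mathcal E\mid\hat Z_h]$. By Jensen's inequality, Cauchy–Schwarz and (11),
$$
\mathsf D_2(\Gamma\|\delta_z\mathcal P_h)\le\log\mathbb E\,\mathcal E^{-1}\le\tfrac12\log\mathbb Ee^{3[M]}\lesssim s. \tag{12}
$$
Put $\ell=\mathbb E[M\mid\hat Z_h]$. If $s$ is small, Lemma C.1 gives
$$
\|f_P-1-\ell\|_4\lesssim s,\qquad\|1/f_P\|_2\lesssim1. \tag{13}
$$

**Two representations of RMD.** Fix distinct $u,v\in(0,1)$, and cut $[0,h]$ at $uh$ and $vh$. On each of the three pieces, standardize the Gaussian pair $(\int dB_t,\int e^{\gamma t}dB_t)$. This gives a standard Gaussian $Y$ with three blocks in time order. We have $\hat Z_h=\mathbb E\hat Z_h+\mathbf LY$ for a matrix $\mathbf L$. The vectors $G_{uh}$ and $G_{vh}$ depend only on the blocks before $uh$ and $vh$, respectively.

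The noise generated during $[h-\tau,h]$ contributes a covariance $\asymp\operatorname{diag}(\tau^3\mathbf I,\tau\mathbf I)$ to $\hat Z_h$. Indeed, after rescaling it tends to $2\gamma\left(\begin{smallmatrix}1/3&1/2\\1/2&1\end{smallmatrix}\right)\otimes\mathbf I$ as $\tau\to0$. So for $\tau\in\{h,(1-u)h,(1-v)h\}$, the matrix $\mathbf L$ has a right inverse $\mathbf R_\tau$ that is supported on the blocks in $[h-\tau,h]$ and satisfies $|\mathbf R_\tau w|\lesssim|w|_\tau$. Define
$$
\begin{aligned}
F^{(1)}&=-\mathbf R_h(b_hG_{uh},a_hG_{vh}),\\
F^{(2)}&=-\mathbf R_h(b_h\bar G_{uh},a_h\bar G_{vh})-\mathbf R_{(1-u)h}(b_h\tilde G_{uh},0)-\mathbf R_{(1-v)h}(0,a_h\tilde G_{vh}).
\end{aligned}
$$
For either choice, the output (2) equals $\mathbb E\hat Z_h+\mathbf L(Y+F^{(i)}(Y))$, and $|\mathbb EF^{(i)}|^2\lesssim s$. The map $F^{(2)}$ is triangular, and
$$
\|\nabla F^{(1)}\|_F^2\lesssim h^4\rho,\qquad\|\nabla F^{(2)}\|_F^2\lesssim hs\,\Xi,\qquad\text{where }\Xi=(1-u)^{-3}+(1-v)^{-1}.
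$$

Apply Lemma C.2(a) to $F^{(1)}$, followed by data processing and convexity in the mixture over $u,v$. This gives $\mathrm{KL}(\delta_z\mathcal K_h\|\Gamma)\lesssim s$. With (12) and (F1), we get $\mathrm{KL}(\delta_z\mathcal K_h\|\delta_z\mathcal P_h)\lesssim s$. It remains to prove the bound $s^2$ when $s$ is small.

**Cancellation at first order.** Let $f_{u,v}$ be the density of (2) relative to $\Gamma$ for fixed $u,v$. For a smooth compactly supported test function $\phi$, Gaussian integration by parts gives
$$
\mathbb E[\phi(\hat Z_h)\nabla^*F^{(i)}]=-\mathbb E\big[\nabla\phi(\hat Z_h)\cdot(b_hG_{uh},a_hG_{vh})\big].
$$
Thus $\ell_{u,v}=\mathbb E[\nabla^*F^{(i)}\mid\hat Z_h]$ is the same for both representations. Integration by parts on Wiener space gives
$$
\mathbb E[\phi(\hat Z_h)M]=-\mathbb E\Big[\nabla\phi(\hat Z_h)\cdot\int_0^h\big(a_{h-t}G_t,e^{-\gamma(h-t)}G_t\big)dt\Big].
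$$
By (3), we conclude that $\mathbb E_{u,v}\ell_{u,v}=\ell$.

Apply Lemma C.2(b) to $F^{(1)}$. When $s+hs\Xi$ is small, also apply Lemma C.2(c) to $F^{(2)}$. Conditioning on $\hat Z_h$ yields, in all cases,
$$
\|f_{u,v}-1-\ell_{u,v}\|_4\lesssim\min\{\sqrt s,\ s+hs\Xi\}\le s+(hs\Xi)^{3/5}s^{1/5}.
$$
The density of $u$ is $O(1-u)$ and that of $v$ is $O(1)$, so $\mathbb E\,\Xi^{3/5}\lesssim1$. Since $h^3\le s$, averaging gives
$$\|f_K-1-\ell\|_4\lesssim s+h^{3/5}s^{4/5}\lesssim s.$$
Finally, bound KL by the $\chi^2$ divergence and use (13):
$$
\mathrm{KL}(\delta_z\mathcal K_h\|\delta_z\mathcal P_h)\le\int\frac{(f_K-f_P)^2}{f_P}\,d\Gamma\le\|f_K-f_P\|_4^2\,\|1/f_P\|_2\lesssim s^2.\qquad∎
$$

### C.3 Proof of Lemma 6.1

Let $(X_t,P_t)$ solve (1) from $z$, with the same noise as the predictor. Then
$$
X_t-\hat X_t=-\int_0^ta_{t-t'}\big(\nabla V(X_{t'})-\nabla V(\hat X_{t'})+G_{t'}\big)dt'.
$$
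Since $\nabla V$ is $1$-Lipschitz and $h$ is small,
$$
\sup_{t\le h}\|X_t-\hat X_t\|_2\lesssim h^2\sup_{t\le h}\|G_t\|_2. \tag{14}
$$
Put $I(z)=h^{-1}\,\mathbb E\int_0^h|\nabla^2V(X_t)P_t|^2dt$. By the chain rule, $\mathbb E|\nabla V(X_t)-\nabla V(x)|^2\le h^2I(z)$. Together with (14), this gives $s\lesssim h^3(\rho+I)$.

Under $\pi$, the momentum is standard Gaussian and independent of the position. By Jensen's inequality and stationarity,
$$
\mathbb E_\pi e^{I/4}\le\mathbb E_\pi e^{|\nabla^2V(x)p|^2/4}=\mathbb E_\pi\det\big(\mathbf I-(\nabla^2V)^2/2\big)^{-1/2}\le e^{\rho/2}.
$$
Hence $U=(I-2\rho)_+$ satisfies $\pi(U>t)\le e^{-t/4}$. Let $f=\min\{U,h^3U^2\}$. Then $\eta\lesssim h^6\rho^2+h^3f$, and
$$\mathbb E_\pi e^{f/8}\le1+h^3\,\mathbb E_\pi[U^2e^{U/8}]\le1+Ch^3.$$
By (F1), $\mathbb E_\nu f\le8\,\mathrm{KL}(\nu\|\pi)+Ch^3$. The lemma follows because $\rho\ge1$. ∎

## D Proof of the Global Bounds in Section 5

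### D.1 Proof of Lemma 5.2

**Step 1: separating a centered error.** During step $k$, let $\hat X$ be the predictor from the iterate $z_k$. Let $\bar Z=(\bar X,\bar P)$ start at $z_k$ and solve
$$
d\bar X=\bar P\,dt,\qquad d\bar P=-\gamma\bar P\,dt-\nabla V(\hat X)\,dt+\sqrt{2\gamma}\,dB.
$$
All estimates in this step are conditional on the past. By (3), the endpoint of $\bar Z$ has the same mean as $\delta_{z_k}\mathcal K_h$. Measuring time from the start of the step, $\hat X_t-\bar X_t=\int_0^ta_{t-t'}G_{t'}dt'$. Since $h^3\le\min\{1,s\}$,
$$
\mathbb E|\hat X_t-\bar X_t|^2\lesssim h^3s(z_k)\le\eta(z_k). \tag{15}
$$

By (14), the endpoint of $\bar Z$ and the exact ULD endpoint have mean squared $|\cdot|_h$-distance $O(h^4s(z_k))$, which is $O(\eta(z_k))$. A Cameron–Martin perturbation of norm one changes the exact momentum by $O(h^{1/2})$ and the exact position by $O(h^{3/2})$. So (F5) applies to $\delta_{z_k}\mathcal P_h$ in the norm $|\cdot|_h$, with a universal constant.

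By Lemma 5.1 and the triangle inequality for $W_2$, we can use fresh randomness at the end of the step to draw $z_{k+1}=\bar Z_{\rm end}+e_k$ with conditional law $\delta_{z_k}\mathcal K_h$, such that
$$
\mathbb E[e_k\mid\mathcal F_{kh}]=0,\qquad\mathbb E[|e_k|_h^2\mid\mathcal F_{kh}]\lesssim\eta(z_k). \tag{16}
$$
The process $B$ remains a Brownian motion in the resulting filtration $(\mathcal F_t)$.

**Step 2: a shifted process.** Let $T=nh$, $\tau=T-t$ and $\gamma_\tau=\gamma/2+3/\tau$. Couple $z_0\sim\mu$ and $Z'_0\sim\pi$ optimally. Write
$$
\Delta=(\Delta_x,\Delta_p)=\bar Z-Z',\qquad y=\gamma_\tau\Delta_x,\qquad w=\Delta_p+y,\qquad Q_\tau(\Delta)=|w|^2+|y|^2.
$$
On $[0,T-h]$, let $Z'=(X',P')$ follow (1) with the same $B$ and the additional momentum drift $6w/\tau$. By (F4), data processing and the invariance of $\pi$,
$$
\mathrm{KL}(\operatorname{Law}Z'_{T-h}\|\pi)\lesssim\mathbb E\int_0^{T-h}\frac{Q_\tau}{\tau^2}\,dt. \tag{17}
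$$

**Step 3: dissipation within a step.** Put $g=\nabla V(\hat X)-\nabla V(X')$. The noise cancels in $\Delta$, leaving
$$
\dot\Delta_x=\Delta_p,\qquad\dot\Delta_p=-\gamma\Delta_p-6w/\tau-g. \tag{18}
$$
Let $\chi=\dot\gamma_\tau/\gamma_\tau\in[0,1/\tau]$. Then $\dot y=\chi y+\gamma_\tau(w-y)$ and $\dot w=\dot\Delta_p+\dot y$. Consequently,
$$
\dot Q_\tau=2\chi\langle w+y,y\rangle-\frac{6Q_\tau}\tau-\gamma|\Delta_p|^2-2\langle w,g\rangle\le-\frac{3Q_\tau}\tau-\gamma|\Delta_p|^2-2\langle w,g\rangle.
$$

Co-coercivity of $\nabla V$ gives $\langle\hat X-X',g\rangle\ge|g|^2$. Hence
$$\langle\Delta_x,g\rangle\ge\tfrac12|g|^2-\tfrac12|\hat X-\bar X|^2.$$
Decompose $2w=\gamma\Delta_x+(\gamma/\gamma_\tau)\Delta_p+6w/(\tau\gamma_\tau)$. Using $\gamma/\gamma_\tau\le2$, $\tau\gamma_\tau^2\ge6\gamma$ and Young's inequality, we get
$$
-2\langle w,g\rangle\le\gamma|\Delta_p|^2+\frac{|w|^2}\tau+\Big(\frac5{2\gamma}-\frac\gamma2\Big)|g|^2+\frac\gamma2|\hat X-\bar X|^2.
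$$
Since $\gamma^2=32$, these inequalities combine to give
$$
\frac d{dt}\frac{Q_\tau}\tau\le-\frac{Q_\tau}{\tau^2}-\frac\gamma{4\tau}|g|^2+\frac\gamma{2\tau}|\hat X-\bar X|^2. \tag{19}
$$

**Step 4: the jumps.** At the end of step $k\le n-2$, the process $\Delta$ jumps by $e_k$. At that time $\tau=(n-k-1)h\ge h$, so $Q_\tau(\cdot)\lesssim h|\cdot|_h^2$.

The linear part of (18) has deterministic coefficients of size $O(1/h)$ in the norm $|\cdot|_h$. Just before the jump, $\Delta$ is therefore an $\mathcal F_{kh}$-measurable vector plus a term whose squared $|\cdot|_h$-norm is $O(\int_{kh}^{(k+1)h}|g|^2dt)$. By (16), the first vector has zero expected cross term with $e_k$. The expected jump of $Q_\tau/\tau$ is thus at most
$$
\frac{Ch}\tau\Big(\mathbb E\int_{kh}^{(k+1)h}|g|^2dt+\mathbb E\eta(z_k)\Big).
$$
Over the step, $\tau$ changes by a factor of at most two. For small $h$, the negative $|g|^2$ term in (19) therefore absorbs the first summand. Summing over the steps and using (15), we obtain
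$$
\frac{\mathbb EQ_h(z_{n-1}-Z'_{T-h})}h+\mathbb E\int_0^{T-h}\frac{Q_\tau}{\tau^2}dt\lesssim\frac{W^2}T+\frac{W^2}{T^3}+\sum_{k=0}^{n-2}\frac{\mathbb E\eta(z_k)}{n-k}. \tag{20}
$$

**Step 5: the last step.** By (F1), (F3) and Lemma 5.1,
$$
\mathrm{KL}(\delta_z\mathcal K_h\|\delta_{z'}\mathcal P_h)\lesssim\eta(z)+|z-z'|_h^2\lesssim\eta(z)+Q_h(z-z')/h.
$$
Apply the first inequality of (F3) to $(z_{n-1},Z'_{T-h})$. The lemma follows from (17) and (20). ∎

### D.2 Proof of Theorem 5.3

For fixed noise, $G_t$ is $O(1)$-Lipschitz in $z$. Hence $s(z)\le2s(z')+Ch|z-z'|^2$, and so $\eta(z)\lesssim\eta(z')+h|z-z'|^2$. Lemma 6.1 with $\nu=\pi$ then gives $\mathbb E_\mu\eta\lesssim h^6\rho^2+hW^2$.

For $1\le n\le N$, put
$$
E_n=\mathrm{KL}(\mu\mathcal K_h^n\|\pi),\qquad U_n=\frac{W^2}{nh}+\frac{W^2}{(nh)^3}+h^6\rho^2\log(eN).
$$
Lemmas 5.2 and 6.1 yield
$$
E_n\le CU_n+Ch^3\sum_{k=1}^{n-1}\frac{E_k}{n-k}.
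$$
We have $\sum_k\frac1{k(n-k)}\lesssim\frac{\log(eN)}n$ and $\sum_k\frac1{k^3(n-k)}\lesssim\frac1n$. Therefore
$$
h^3\sum_{k=1}^{n-1}\frac{U_k}{n-k}\lesssim\big(h^3\log(eN)+h\big)U_n.
$$
The factor on the right is small by hypothesis, so induction gives $E_n\le2CU_n$. Take $n=N$ and use $Nh\ge1$. ∎

### D.3 Proof of Corollary 5.4

Let $n=\lceil C\Lambda/h\rceil$ for a large constant $C$. Choose the constant in $h$ small enough that Theorem 5.3 applies to $n$ steps, with bias term at most $\epsilon^2/4$.

If $\Lambda=W^2/\epsilon^2$, these $n$ steps suffice.

Otherwise $\Lambda=\kappa$, and we run successive blocks of $n$ steps. After the first block, the KL divergence is at most $W^2/\kappa+\epsilon^2/4$. Talagrand's inequality $W_2^2(\nu,\pi)\le2\kappa\,\mathrm{KL}(\nu\|\pi)$ and Theorem 5.3 show that each further block maps a divergence $E$ to at most $E/2+\epsilon^2/4$. Thus $O(\log(e+W^2/(\kappa\epsilon^2)))$ blocks suffice. ∎
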